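# On the Solvability of 2-pair Unicast Networks beyond Unit Rates — A Cut-based Characterization at Rate (1, 3/2)

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a directed acyclic 2-pair unicast network with unit-capacity links, the rate pair $(1,1)$ is known to be achievable exactly when the cut-set bound and the generalized network sharing (GNS) bound allow it. We prove the same for $(1,3/2)$, using linear codes with two symbols per link. These bounds therefore determine the capacity region inside the pentagon with vertices $(0,0)$, $(2,0)$, $(3/2,1)$, $(1,3/2)$, $(0,2)$. The number $3/2$ cannot be replaced by any number in $(3/2,2]$.

We also treat networks whose four source-sink minimum cuts all equal $h$. If $h\le2$, or if no link belongs to minimum cuts of all four kinds, the sum capacity is $h$ when a GNS cut of size $h$ exists and at least $h+1/2$ otherwise. An example shows that this extra assumption cannot be dropped.

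## I. INTRODUCTION

Minimum cuts determine the capacity of a multicast network [1]. With two independent unicast sessions this is no longer so, and it becomes a basic question at which rates cuts still decide solvability.

For acyclic networks with unit-capacity links, the rate pair $(1,1)$ was settled by Wang and Shroff [2], by Cai, Letaief, Fan and Feng [3], and by Shenvi and Dey [4]. The main theorem of [3] assumes that all four source-sink minimum cuts equal one, and expresses solvability through the sets $\mathcal A_{i,j}$ of links lying in those cuts. In the language of Kamath *et al.* [5], the only obstruction for two connected pairs is a GNS cut consisting of one link. By time sharing, cuts decide achievability throughout the triangle $R_1+R_2\le2$.

Beyond this triangle the known results are partial. Achievable regions in terms of minimum cuts appear in [6]-[9]. In particular, $(1,2)$ is achievable if the first pair is connected and the second has minimum cut three [7]. Song *et al.* [10] characterized linear solvability at $(1,2)$ when the cut from both sources to the second sink is three. Networks with Z-connectivity were studied in [11], [12]. On the negative side, two sessions at general rates are as hard as any number of sessions [5]. The *crossfire network* of [5] meets the cut bounds for $(1,2)$, yet at $R_1=1$ it supports only $R_2=3/2$.

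In this paper we show that no network meeting those bounds is worse than the crossfire network.

1) The pair $(1,3/2)$ is achievable if and only if the two sessions have minimum cuts at least one and two, respectively, and every GNS cut has at least three links (Theorem 4.1). This enlarges the triangle to the pentagon of the abstract. It also shows that the sum capacity is $0$, $1$, $2$, or at least $5/2$. To our knowledge, no necessary and sufficient condition valid for all such networks was known at a rate pair with $0<R_1,R_2\le 2$ and $R_1+R_2>2$.

2) Let all four minimum cuts equal $h$, and for $h\ge3$ assume $\mathcal A_{1,1}\cap\mathcal A_{2,2}\cap\mathcal A_{1,2}\cap\mathcal A_{2,1}=\emptyset$. Then time sharing is optimal if and only if there is a GNS cut of size $h$. Otherwise the sum rate $h+1/2$ is achievable (Theorem 4.5).

The method has two steps. First, we factor the determinant of an interference matrix and make one irreducible factor vanish. The main work is to find a factor that costs no useful rank. Second, we combine two such codes and precode at the sources. Algebraic removal of interference appears in [11], [12], and schemes over two time slots appear in [13] for linear deterministic networks. The precoding step is a form of the known result for deterministic interference channels [14], [9].

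Section II gives the notation and two reductions. Section III analyzes the factors. Section IV proves the main results, and Section V concludes.

## II. PRELIMINARIES

### A. Networks and Cuts

A *network* is a finite directed acyclic graph with link set $E$, sources $s_1,s_2$ without in-links, and sinks $t_1,t_2$ without out-links. Links have unit capacity and may be parallel. Sink $t_i$ demands the message $X_i$ of $s_i$. A rate pair is *achievable* if it lies in the Shannon capacity region, nonlinear codes being allowed.

Write $C(\cdot,\cdot)$ for minimum cut size and $C_{ij}=C(s_i,t_j)$. The set $\mathcal A_{i,j}$ is the union of the minimum $s_i$-$t_j$ cuts. It consists of the links used by every maximum family of edge-disjoint $s_i$-$t_j$ paths [3, Proposition 2.1].

A *GNS cut* is a link set that separates $s_1$ from $t_1$, $s_2$ from $t_2$, and also $s_1$ from $t_2$ or $s_2$ from $t_1$. Let $\gamma$ be the least size of a GNS cut. Every achievable pair satisfies [5, Theorem 1]

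$$R_1\le C_{11},\qquad R_2\le C_{22},\qquad R_1+R_2\le\gamma. \tag{1}$$

*Theorem 2.1 ([2]-[4]):* If $C_{11},C_{22}\ge1$ and $\gamma\ge2$, then a scalar linear code achieves $(1,1)$.

An *$(m_1,m_2)$-solution* is a linear code over a finite field that uses two symbols per link and delivers $m_i$ symbols to $t_i$ without error. It achieves $(m_1/2,m_2/2)$. *Reversal* of a network reverses all links and exchanges $s_i$ with $t_i$. It preserves $\gamma$, and transposition carries solutions to solutions.

### B. Linear Codes and Precoding

We work over the algebraic closure of a finite field. Any particular code then lies in a finite field.

Let $S_i$ be the set of out-links of $s_i$, and $T_j$ the set of in-links of $t_j$. A *step* is a pair of links $(u,v)$ with $head(u)=tail(v)$. Let $\Lambda$ be the $E\times E$ matrix with an independent variable $\lambda_{vu}$ for each step $(u,v)$, a variable $\lambda_{vv}$ for each link $v$, and zeros elsewhere. It is triangular in a topological order.

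A *scalar code* assigns values to the variables, with all $\lambda_{vv}\ne0$. An input $\xi$ supported on $S_1\cup S_2$ produces the signal $\Lambda^{-1}\xi$ on the links. A *double code* assigns $2\times2$ matrices instead, with all $\lambda_{vv}$ invertible. The direct sum of two scalar codes is an example.

Let $M_{ij}$ be the part of $\Lambda^{-1}$ with columns $S_i$ and rows $T_j$. Put

$$r_{ij}=\operatorname{rank}M_{ij},\qquad k_j=\operatorname{rank}\,[M_{1j}\ M_{2j}],\qquad l_i=\operatorname{rank}\begin{bmatrix}M_{i1}\\ M_{i2}\end{bmatrix}.$$

For a generic scalar code these equal $C_{ij}$, $C(\{s_1,s_2\},t_j)$ and $C(s_i,\{t_1,t_2\})$, respectively [15]. For $\{i,j\}=\{1,2\}$, also put

$$\pi_i=\dim M_{ii}(\ker M_{ij})=l_i-r_{ij},\qquad \sigma_i=\dim\big(M_{ii}(\ker M_{ij})+\operatorname{im}M_{ji}\big).$$

Then $\sigma_i\ge\max\{\pi_i,r_{ji}\}$. All these quantities add under direct sums.

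*Lemma 2.2 (cf. [14], [9]):* Suppose a double code and nonnegative integers $a_1,b_1,a_2,b_2$ satisfy, for both choices of $\{i,j\}=\{1,2\}$,

$$a_i\le\pi_i,\qquad a_i+b_i\le r_{ii},\qquad a_i+b_j\le\sigma_i,\qquad a_i+b_1+b_2\le k_i.$$

Then there is an $(a_1+b_1,a_2+b_2)$-solution.

*Proof:* Source $s_i$ sends $a_i$ symbols along generic vectors of $\ker M_{ij}$, and $b_i$ symbols along generic vectors of its whole input space. Sink $t_i$ receives $a_i$ generic vectors of $M_{ii}(\ker M_{ij})$ and $b_i$ generic vectors of $\operatorname{im}M_{ii}$. Its interference is spanned by $\min\{b_j,r_{ji}\}$ generic vectors of $\operatorname{im}M_{ji}$.

By Rado's theorem [16], generic vectors from a list of subspaces are independent if every $m$ members of the list span dimension at least $m$. The hypotheses give these conditions, so both sinks decode. ∎

Taking $(a_1,b_1,a_2,b_2)=(1,1,1,2)$ or $(1,1,2,1)$ gives the following.

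*Corollary 2.3:* A $(2,3)$-solution exists if some double code has $r_{11}\ge2$, $r_{22}\ge3$, $k_2\ge4$ and $\pi_1\ge1$, and satisfies one of

(I) $k_1\ge4$, $\pi_2\ge1$, $\sigma_1\ge3$, $\sigma_2\ge2$;

(II) $k_1\ge3$, $\pi_2\ge2$, $\sigma_1\ge2$, $\sigma_2\ge3$.

### C. Standard Networks

*Definition 2.4:* A network is *standard of width $h$* if $S_1,S_2,T_1,T_2$ are disjoint sets of size $h$, a generic scalar code has $k_1=k_2=l_1=l_2=h$, and $\gamma>h$.

Suppose $C_{11},C_{22}\ge1$, $\gamma>h$, and the generic $k_j,l_i$ are all at least $h$. *Pad* the network by attaching a new terminal to each old one through a bundle of $h$ parallel links. This replaces $C_{ij}$ by $\min\{C_{ij},h\}$, and solutions of the padded network give solutions of the old one.

The padded network is standard. Indeed, a GNS cut of size at most $h$ cannot be a whole bundle, since the other session would remain connected. Its old links would therefore form a GNS cut of the old network.

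*Lemma 2.5:* Let $C_{11}\ge1$, $C_{22}\ge2$ and $\gamma\ge3$. There is a standard network of width $2$, with $C_{11}\ge1$ and $C_{22}=2$, any $(2,3)$-solution of which yields one for the given network.

*Proof:* Delete the nodes that no source reaches. Suppose $C(\{s_1,s_2\},t_1)=1$, and let $c$ be the first link that separates both sources from $t_1$. Let $W$ be the set of nodes that cannot be reached without $c$. Only $c$ enters $W$, and $t_1\in W$, $t_2\notin W$.

Delete $W$ and $c$, let the links that left $W$ start at $s_1$, and join $tail(c)$ to a new sink $t_1$ by two links. In a $(2,3)$-solution of the new network, $tail(c)$ can compute $X_1$. Sending $X_1$ on $c$ and throughout $W$ gives a solution of the old network.

The new network has $C_{11}\ge1$ and the following three properties.

1) $C(\{s_1,s_2\},t_1)\ge2$, because the paths to $tail(c)$ are unchanged and $c$ was chosen first.

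2) $C_{22}\ge2$, because a smaller $s_2$-$t_2$ cut together with $c$ would be a GNS cut of the old network.

3) $\gamma\ge3$. Suppose $K$ is a GNS cut of size at most two. It cannot contain both new links, so its old links meet all paths from $s_1$ to $tail(c)$. If $K$ separates $s_2$ from $t_1$, it meets every old path from a source through $c$. If it separates $s_1$ from $t_2$, it meets every old path through $c$ to $t_2$. Either way it gives a GNS cut of the old network, a contradiction.

If $C(s_1,\{t_1,t_2\})=1$, now apply the same construction to the reversal. This preserves 1). Given two edge-disjoint paths from the sources to $t_1$, a path from $s_1$ loses an initial section, and a path from $s_2$ that enters the deleted set now goes directly to $t_1$. Finally, pad with $h=2$. ∎

## III. NETWORK STRUCTURE ANALYSIS

Throughout this section the network is standard of width $h$.

Suppose $C_{ij}=h$. An *$ij$-flow* is a family of $h$ edge-disjoint $s_i$-$t_j$ paths. Let $\Lambda_{ij}$ be $\Lambda$ without the rows $S_i$ and the columns $T_j$. Jacobi's identity gives

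$$\det M_{ij}=\pm\det\Lambda_{ij}/\det\Lambda.$$

The terms of $\det\Lambda_{ij}$ correspond to the $ij$-flows. The term of a flow is, up to sign, the product of the variables of its steps and the diagonal variables of the links it omits.

We use the Dulmage–Mendelsohn decomposition and a theorem of Frobenius [17, Chapters 4 and 9]. A nonsingular matrix whose nonzero entries are independent variables can be permuted to block triangular form so that each diagonal block has an irreducible determinant and no zero cofactor. We call the diagonal blocks of $\Lambda_{ij}$ the *$ij$-blocks*. A block is determined by its determinant, so a common irreducible factor of two such determinants is a common block.

Write $f\ge g$ if there is a sequence of blocks from $f$ to $g$ in which a column of each has a variable in a row of the next. This is a partial order.

A link $v$ is *$ij$-idle* if no $ij$-flow uses it. Then $(\lambda_{vv})$ is a block, which we identify with $v$. All other blocks are *proper*, and their rows and columns are non-idle links.

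An *output* of a proper block $f$ is a link that is a row but not a column of $f$. An *input* is a column that is not a row. Both exist, because principal submatrices of $\Lambda$ are triangular. The diagonal variable of an output occurs in no term, so every flow uses each output and enters it by a step in $f$. Following a flow forward from any row of $f$, we reach an output of $f$.

For a proper block $f$, *on $f$* means for a generic scalar code on the irreducible hypersurface $\det f=0$. Two facts will be used repeatedly.

- If $C_{ij}=h$, then $M_{ij}$ is singular on $f$ exactly when $f$ is an $ij$-block.
- Each of $r_{ij},k_j,l_i$ on $f$ is at least its generic value minus one. Indeed, changing one variable of $f$ restores a generic code and changes $\Lambda^{-1}$ by rank one.

We also use two symmetries. One exchanges the sessions. The other is reversal, which exchanges $ij$-blocks with $ji$-blocks, inputs with outputs, and $k_i$ with $l_i$, and reverses the order.

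*Lemma 3.1:* Let $f$ be a proper block of a nonsingular square submatrix of $\Lambda$. On $f$ this submatrix has corank one. Its kernel vector is nonzero exactly on the columns of the blocks $\le f$. Its left kernel vector is nonzero exactly on the rows of the blocks $\ge f$.

*Proof:* The cofactors of $f$ have smaller degree than $\det f$, so none vanishes on $f$. Thus $f$ has corank one and a kernel vector with no zero entry. The other blocks are invertible, and their inverses have no zero entries.

Extend the kernel vector downward by substitution, calling it $z$. It is zero on the blocks not below $f$. For $g<f$, the equations of $g$ contain a term $\lambda z_u$ with $z_u\ne0$, where $\lambda$ lies in no block and has not occurred earlier in the substitution. Every coordinate on $g$ is a nonconstant affine function of $\lambda$, hence nonzero. Transposition gives the last assertion. ∎

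Apply this to $\Lambda_{21}$. Its kernel vector, extended by zeros on $T_1$, is the signal of an input spanning $\ker M_{21}$. Its left kernel vector, extended by zeros on $S_2$, is $q\Lambda^{-1}$, where $q$ is supported on $T_1$ and $qM_{21}=0$. The links of $S_1$ and $T_2$ are $21$-idle. So on a proper $21$-block $f$,

$$k_1=h\iff f\le v\text{ for some }v\in S_1,\qquad l_2=h\iff f\ge v\text{ for some }v\in T_2. \tag{2}$$

*Definition 3.2:* A proper $21$-block is *free* if $k_1=l_2=h$ on it. A proper $12$-block is *free* if $k_2=l_1=h$ on it. A free block is *good* if $k_1=k_2=l_1=l_2=h$ on it.

When $C_{21}=h$, let $\mathcal D$ be the set of $21$-blocks that are $\le$ some link of $S_1$. When $C_{12}=h$, let $\mathcal U$ be the set of $12$-blocks that are $\ge$ some link of $T_1$.

*Lemma 3.3:* Let $C_{21}=h$. There is a set $K$ of $h$ links such that:

1) every path from a source to a link that is not a column of $\mathcal D$ meets $K$;

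2) each path of a $21$-flow meets $K$ once, and its steps in blocks of $\mathcal D$ are exactly the steps up to that link.

Moreover, a free $21$-block exists.

*Proof:* Let $U$ be the set of columns of $\mathcal D$, and let $V$ consist of $S_2$ and the rows of $\mathcal D$. Since $\mathcal D$ is closed downward, $V$ contains each link of $U$ and all its successors. Put $K=V\setminus U$, so $|K|=h$. A path starting in $V$ stays in $U$ until it meets $K$. As $S_1\cup S_2\subseteq V$, this proves 1).

In particular, $K$ separates both sources from $t_1$. Each of the $h$ paths of a flow therefore meets $K$ exactly once, and cannot return to $U$ afterwards. This proves 2).

Suppose no block is free. Remove from $\mathcal D$ all blocks that are $\ge$ a link of $T_2$. By (2) these are idle links, so $K$ is unchanged. The remaining set is closed downward and has no column in $T_2$. The same path argument, started in $S_2$, shows that $K$ separates $s_2$ from $t_2$. Then $K$ is a GNS cut, contradicting $\gamma>h$. ∎

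By reversal, if $C_{12}=h$ there is a free $12$-block, and a set $X$ of $h$ links such that

$$\text{every path to a sink from a link that is not a row of }\mathcal U\text{ meets }X. \tag{3}$$

In particular, $X$ separates $s_1$ from both sinks. The steps of a $12$-flow in blocks of $\mathcal U$ are exactly those from $X$ onward.

A free block removes one dimension of interference, but it may lower the other two joint ranks. At width two this loss can be avoided.

*Theorem 3.4:* Let $h=2$ and $C_{21}=2$.

1) On a minimal free $21$-block, $l_1=2$. On a maximal free $21$-block, $k_2=2$.

2) If also $C_{12}=2$, there is a good $21$-block.

*Proof:* Let $\beta_v$ be column $v$ of $\Lambda^{-1}$, restricted to $T_1\cup T_2$. Its entries are sums over paths from $v$. Consider a path from $v$ to $v'$ with no step in a block $f$. Its step variables are unconstrained on $f$, and the coefficient of their product in $\beta_v$ is a nonzero multiple of $\beta_{v'}$. Hence

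$$\beta_v=0\text{ on }f\ \Longrightarrow\ \beta_{v'}=0\text{ on }f. \tag{4}$$

*Claim.* If $f$ is a free $21$-block with $l_1=1$ on $f$, then some free block $g<f$ has a row $v$ with $\beta_v=0$ on $f$.

Let $A$ be the $4\times2$ transfer matrix from $S_1$ to $T_1\cup T_2$. Choose a $2\times2$ minor of $A$ that is generically nonzero. It vanishes on $f$, so $f$ is a block of the complementary submatrix of $\Lambda$. Lemma 3.1 gives an input $\xi$ on $S_1$ that is annihilated by the two chosen rows, and whose signal $p$ is nonzero on every column of $f$. Those two rows have rank one, as does $A$. Thus $A\xi=0$.

By (2), there is a strictly descending sequence of blocks from $f$ to a link of $T_2$. Let $g$ be its first member after $f$ that is proper or belongs to $T_2$. The sequence provides a column $u$ of $f$, a variable $\lambda_{v_1u}$, and a path $v_1,\dots,v_m$ ending at a row of $g$. All the rows $v_1,\dots,v_m$ lie in blocks strictly below $f$.

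Varying $\lambda_{v_1u}$ keeps the code on $\det f=0$, where $A$ has rank at most one. So the derivative of $A$ maps $\ker A$ into $\operatorname{im}A$. This derivative maps $\xi$ to $-p_u\beta_{v_1}$. Since $p_u\neq0$, the vector $\beta_{v_1}$ lies on the line $\operatorname{im}A$.

Now take the functional $q$ described before (2). It is nonzero on this line, because $k_1=2$. But $q\beta_{v_1}=0$ by Lemma 3.1. Therefore $\beta_{v_1}=0$, and $\beta_{v_m}=0$ by (4). It follows that $v_m\notin T_2$. So $g$ is proper, and it is free by (2). This proves the claim.

The claim gives the first half of 1). The second half follows by reversal and exchange of the sessions.

For 2), if $l_1=2$ on every free block, a maximal free block is good. Otherwise choose $f$ minimal among the free blocks with $l_1=1$, and take $g,v$ from the claim. Then $l_1=2$ on $g$. By the symmetric form of (2), $f$ is a $12$-block outside $\mathcal U$.

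If $g$ were a $12$-block, it would lie in $\mathcal U$. A $12$-flow through $v$ would then continue from $v$ to $T_2$ by steps in $\mathcal U$, contradicting (4). So $M_{12}$ is invertible on $g$, and $g$ is good. ∎

Two good blocks may each cost one dimension of $M_{22}$. The next theorem allows the two losses to coincide.

*Theorem 3.5:* Let $h=C_{12}=C_{21}=C_{22}=2$. Suppose that every free block of either kind is a $22$-block, and that no good block is both a $21$-block and a $12$-block. Then there are a good $21$-block $f$ with an output $o$, a good $12$-block $g$ with an input $e$, and an $s_2$-$t_2$ path avoiding $o$ and $e$.

*Proof:* Under these hypotheses, a free block is good exactly when it is not a block of the other cross determinant.

Every proper block of $\mathcal D$ is a $22$-block: either it is free, or $l_2=1$ on it and $M_{22}$ is singular. Fix a $22$-flow $Q_1,Q_2$. In a term of $\det\Lambda_{21}$, replace the factors from the proper blocks of $\mathcal D$ by those in the term of $Q_1,Q_2$. This gives a $21$-flow that follows $Q_1,Q_2$ up to $K$. Thus $K=\{c_1,c_2\}$ with $c_n\in Q_n$, and the steps of $Q_n$ in $\mathcal D$ are exactly those up to $c_n$. Let $P$ be the section of this $21$-flow from $c_2$ to $T_1$.

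By reversal, $X=\{x_1,x_2\}$ with $x_n\in Q_n$. The steps of $Q_n$ in $\mathcal U$ are exactly those from $x_n$ onward, and no link of $Q_n$ from $x_n$ onward is $12$-idle.

Good blocks of both kinds exist by Theorem 3.4. Suppose the conclusion fails, so that every pair $\{o,e\}$ in question separates $s_2$ from $t_2$. Then $o$ and $e$ always lie on different paths $Q_n$. We may assume that all outputs of good $21$-blocks lie on $Q_1$, and all inputs of good $12$-blocks lie on $Q_2$. Choose $f,o$ with $o$ last on $Q_1$, and $g,e$ with $e$ first on $Q_2$.

1) *The link $e$ is $21$-idle with $e<f$, and $o$ is $12$-idle.*

On $f$, let $z$ be the signal of an input spanning $\ker M_{21}$. It is nonzero somewhere on $T_2$, so its support contains an $s_2$-$t_2$ path. Either $o\in T_1$, or column $o$ lies in a block strictly above $f$. Hence $z_o=0$, and so $z_e\ne0$.

By Lemma 3.1, column $e$ lies in a $21$-block $\le f$. If that block were proper, it would be a $22$-block containing column $e$, namely $g$. But $g$ is not a $21$-block. So $e$ is $21$-idle and $e<f$. The assertion about $o$ follows by reversal.

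2) *We have $o=c_1$ and $e=x_2$, and $c_n$ strictly precedes $x_n$ for $n=1,2$.*

If $o\ne c_1$, the step leaving $o$ on $Q_1$ lies in a block $f'\in\mathcal D$ with $f'>f$. This block is free. It is not a $12$-block, since its column $o$ is $12$-idle. So $f'$ is good and has a later output on $Q_1$, contrary to our choice.

Thus $o=c_1$, and by reversal $e=x_2$. The strict precedences now follow from 1).

3) *There is a path $W$ from $c_1$ to $T_2$ avoiding $X$.*

The set $X$ separates $s_1$ from both sinks but is not a GNS cut. So some $s_2$-$t_2$ path avoids $X$. It meets $\{c_1,x_2\}$, and therefore contains $c_1$.

Now take a descending sequence of $21$-blocks from a link of $S_1$ to $f$. Its first proper member $f''$ is free. The sequence gives a path from $S_1$, through idle links above $f$, to a row of $f''$. Continue along a $21$-flow to an output $o''$ of $f''$. Then follow the path $Q_n$ containing $o''$ as far as $c_n$. The whole path avoids $x_2$, which is idle and below $f$.

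If $n=1$, the path also avoids $x_1$, by 2) and acyclicity. Joining it to $W$ gives an $s_1$-$t_2$ path avoiding $X$, which is impossible.

So $n=2$. Then $f''$ is not good, and hence is a $12$-block. The step of $Q_2$ into $o''$ lies in $f''$ and precedes $x_2$, so $f''\notin\mathcal U$. By (3), the path that follows $Q_2$ from $o''$ to $c_2$ and then follows $P$ meets $X$. It contains no $21$-idle link, so $x_1\in P$.

Follow $Q_2$ to $c_2$, then $P$ to $x_1$, then $Q_1$ to $t_2$. This $s_2$-$t_2$ path avoids both $c_1$ and $x_2$, a contradiction. ∎

*Corollary 3.6:* Under the hypotheses of Theorem 3.5, some double code has

$$k_1=k_2=l_1=l_2=4,\qquad r_{12}=r_{21}=3,\qquad r_{11}\ge2,\qquad r_{22}\ge3.$$

*Proof:* The blocks $f,g$ are distinct $22$-blocks, so their variables are disjoint. Consider the following family of assignments.

- The variables of $f$ receive matrices $\operatorname{diag}(\alpha,\alpha')$, where the values $\alpha$ satisfy $\det f=0$.
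- The variables of $g$ receive matrices $B\operatorname{diag}(\mu,\mu')B^{-1}$, with one common $B\in GL_2$, where the values $\mu$ satisfy $\det g=0$.
- All other variables receive arbitrary $2\times2$ matrices.

The parameter space is irreducible. For every code in the family the enlarged blocks $f$ and $g$ are singular, so $r_{21},r_{12}\le3$. Lower bounds on ranks are open conditions, so it suffices to attain each one at some member.

When $B$ exchanges the two coordinates, the family contains the direct sum of a code on $f$ and a code on $g$. This attains all the bounds except possibly $r_{22}\ge3$. Here $M_{11}\ne0$ on any free block, because $k_1>r_{21}$ or $l_1>r_{12}$ there.

Now take $B=I$. In the first coordinate, give the value $1$ to the diagonal variables and to the steps of the path in Theorem 3.5, and $0$ to the rest. Row $o$ of $f$ and column $e$ of $g$ vanish, while $M_{22}\ne0$. A generic second coordinate then gives $r_{22}\ge3$. ∎

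## IV. SOLVABILITY ANALYSIS

### A. Solvability at Rate $(1,3/2)$

*Theorem 4.1:* For a directed acyclic 2-pair network with unit-capacity links, the following statements are equivalent:

(1) The pair $(1,3/2)$ is achievable.

(2) There is a $(2,3)$-solution.

(3) $C_{11}\ge1$, $C_{22}\ge2$ and $\gamma\ge3$.

*Proof:* Statement (2) implies (1). Statement (1) implies (3) by the cut bounds and integrality.

Assume (3). By Lemma 2.5 we may take the network to be standard of width two. Choose a $22$-flow $Q_1,Q_2$ and an $s_1$-$t_1$ path $\Pi$. If they are edge-disjoint, routing suffices. Otherwise $C_{12},C_{21}\ge1$.

We apply Corollary 2.3. Each scalar code used in a direct sum below is generic or lies on a free block, so the sum has $r_{11}\ge2$.

*Case 1: $C_{12}=C_{21}=1$.* Say $\Pi$ meets $Q_1$ first. Reroute it along $Q_1$ between the first and last common links. If the remainder meets $Q_2$, do the same there. Set the diagonal variables to $1$, the steps of the three paths to $-1$, and all other variables to $0$.

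Then $M_{22}$ is invertible. The first links of $\Pi$ and $Q_1$ have the same effect on the sinks, and this effect is nonzero on $T_1$. Hence $M_{21}M_{22}^{-1}M_{12}\ne0$, and the same holds generically. So the lines $M_{22}(\ker M_{21})$ and $\operatorname{im}M_{12}$ are generically distinct. The sum of two generic codes has $\pi_1=\pi_2=2$ and $k_1=k_2=r_{22}=\sigma_2=4$. Thus (II) applies.

*Case 2: $C_{12}=2$, $C_{21}=1$.* Add a generic code to a code on a minimal free $12$-block. On that block $l_2=2$, by Theorem 3.4 with the sessions exchanged. The sum has $k_1\ge3$, $k_2=4$, $r_{22}\ge3$, $\pi_1\ge1$, $\pi_2\ge2$ and $\sigma_2\ge r_{12}=3$. Also $\sigma_1\ge2$, since $\pi_1=1$ on the block and $r_{21}=1$ generically. Thus (II) applies.

*Case 3: $C_{12}=1$, $C_{21}=2$.* Add a generic code to a code on a maximal free $21$-block. By Theorem 3.4 the sum has $k_1=k_2=4$. It also has $r_{22}\ge3$, $\pi_1,\pi_2\ge1$ and $\sigma_1\ge r_{21}=3$. Finally $\sigma_2\ge2$, since $\pi_2=1$ on the block and $r_{12}=1$ generically. Thus (I) applies.

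*Case 4: $C_{12}=C_{21}=2$.* Suppose some good block belongs to both cross determinants. Adding a generic code to a code on it gives the ranks listed in Corollary 3.6, and (I) applies.

Otherwise, Theorem 3.4 gives a good $21$-block $f$ on which $M_{12}$ is invertible, and a good $12$-block $g$ on which $M_{21}$ is invertible. There are three possibilities.

a) Some free $21$-block $f'$ is not a $22$-block. The sum of codes on $f'$ and $g$ has $k_1=k_2=4$, $r_{22}\ge3$, $r_{21}=3$, $r_{12}\ge2$ and $\pi_1,\pi_2\ge1$. Thus (I) applies.

b) Some free $12$-block $g'$ is not a $22$-block. The sum of codes on $f$ and $g'$ has $k_2=l_1=l_2=4$, $r_{22}\ge3$ and $r_{12}=3$. If $M_{21}$ is invertible on $g'$, then $k_1=4$ and $r_{21}=3$, so (I) applies. If not, then $k_1\ge3$ and $r_{21}=\pi_2=2$, so (II) applies.

c) Every free block is a $22$-block. Then Corollary 3.6 supplies a code satisfying (I). ∎

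*Corollary 4.2:* Let $\mathcal P$ be the set of nonnegative pairs with

$$R_1+2R_2\le4,\qquad 2R_1+R_2\le4,\qquad R_1+R_2\le5/2.$$

A pair in $\mathcal P$ is achievable if and only if it satisfies the cut bounds (1), and linear codes suffice. If $\min\{C_{11}+C_{22},\gamma\}\le2$, this minimum is the sum capacity. Otherwise the sum capacity is at least $5/2$.

*Proof:* If $C_{11}C_{22}=0$ or $\gamma\le1$, routing and time sharing suffice. Otherwise put $m_i=\min\{C_{ii},2\}$. The pairs $(m_1,0)$, $(0,m_2)$ and $(1,1)$ are achievable, the last by Theorem 2.1. When $\gamma\ge3$, Theorem 4.1 adds $(1,3/2)$ if $C_{22}\ge2$, and $(3/2,1)$ if $C_{11}\ge2$. Every vertex of the polygon cut out of $\mathcal P$ by the bounds is dominated by one of these pairs. Both assertions follow. ∎

In the examples, $v\leftarrow(a,b)$ means that the link $v$ has its own two end nodes, and that its tail is fed from each listed source or link head by eleven parallel links. Sinks are fed in the same way. Inclusion-minimal cuts of size at most ten then consist of named links. Entropies are per channel use, and vanishing Fano terms are omitted.

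*Example 4.3:* The crossfire network [5] already shows that $3/2$ is best possible in Theorem 4.1. The following network has the same outer bound and $C_{11}=C_{22}=2$:

$$p\leftarrow(s_2),\quad w\leftarrow(s_1,s_2),\quad q\leftarrow(s_1,p),\quad o\leftarrow(p,w),\quad t_1\leftarrow(q,w),\quad t_2\leftarrow(q,o).$$

The only two-link $s_1$-$t_1$ cut is $\{q,w\}$. It misses the path through $p,o$, so $\gamma\ge3$. Every code satisfies

$$R_1\le2-H(q,w|X_1),\qquad R_2\le H(q,o|X_1)\le H(q|X_1)+1,$$
$$R_2\le H(p,w|X_1)\le1+H(w|p,X_1)\le 1+H(w|q,X_1).$$

Adding gives $R_1+2R_2\le4$. So for $3/2<r\le2$, the pair $(1,r)$ meets the cut bounds but is not achievable. Placing a single link in front of $s_1$ adds $R_1\le1$, and makes the sum capacity exactly $5/2$.

*Algorithm 4.4:* (Testing whether $\gamma>h$, given $C_{22}\ge h$.)

(1) If $C(s_2,\{t_1,t_2\})=h$, find the corresponding minimum cut nearest the sinks.

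(2) If $C(\{s_1,s_2\},t_2)=h$, find the corresponding minimum cut nearest the sources.

(3) Report $\gamma>h$ unless one of the cuts found separates $s_1$ from $t_1$.

A cut that passes the test in (3) is a GNS cut of size $h$. Conversely, suppose a GNS cut of size $h$ separates $s_2$ from both sinks. On a maximum flow, each of its links equals or precedes a link of the cut in (1). So every path from such a link to $t_1$ meets the cut in (1), which therefore separates $s_1$ from $t_1$. The other kind of GNS cut is handled by reversal.

Only $O(h)$ graph searches are needed. In particular, the condition of Theorem 4.1 can be checked in linear time.

### B. The 2-pair Unicast Networks with $C(s_i,t_j)=h$

*Theorem 4.5:* Let $C_{ij}=h\ge1$ for all $i,j$. If $h\ge3$, assume also that

$$\mathcal A_{1,1}\cap\mathcal A_{2,2}\cap\mathcal A_{1,2}\cap\mathcal A_{2,1}=\emptyset.$$

Then the following statements are equivalent:

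(1) The sum capacity exceeds $h$.

(2) A linear code with two symbols per link achieves sum rate $h+1/2$.

(3) There is no GNS cut of size $h$.

*Proof:* Only (3)$\Rightarrow$(2) needs proof. For $h\le2$, use Theorems 2.1 and 4.1. Let $h\ge3$, pad the network, and take a free $21$-block $f$ and a free $12$-block $g$ from Lemma 3.3.

On $f$ we have $k_1+\pi_2=h+1$. Suppose both $k_2$ and $l_1$ were below $h$ on $f$. Then all four $M_{ij}$ would be singular, so an output of $f$ would lie on every flow of all four kinds. It could not be a padding link, and would belong to all four $\mathcal A$-sets of the original network. Hence $\max\{k_2,l_1\}=h$. Since $r_{12}\le\min\{k_2,l_1\}$, we get $k_2+\pi_1\ge h$ on $f$. The symmetric statements hold on $g$.

The sum of codes on $f$ and $g$ therefore has

$$k_1+\pi_2\ge2h+1,\qquad k_2+\pi_1\ge2h+1,\qquad 1\le\pi_i\le2,$$

and all its $r_{ij}$ and $\sigma_i$ are at least $2h-2$. Put $m=\max\{\pi_1,\pi_2\}$. As $h\ge3$,

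$$2h+1-\pi_1-\pi_2\le2h-m\le2(2h-2-m).$$

So there are nonnegative integers $b_1,b_2\le2h-2-m$ with sum $2h+1-\pi_1-\pi_2$. Lemma 2.2 with $a_i=\pi_i$ delivers $2h+1$ symbols in total. ∎

*Example 4.6:* The assumption on the $\mathcal A$-sets cannot be dropped. Let $\mathcal N_0$ have the following links, for $n=1,2$:

$$u_n\leftarrow(s_1,s_2),\quad v_n\leftarrow(s_2,u_n),\quad z_n\leftarrow(u_n,w_n),$$
$$p\leftarrow(s_1,s_2),\quad w_1\leftarrow(s_1,v_1),\quad w_2\leftarrow(s_1,v_2,p),\quad q\leftarrow(p,w_1).$$

Sink $t_1$ reads $Y=\{v_1,v_2,z_1,z_2,q\}$, and $t_2$ reads $\{w_1,w_2,z_1,z_2,q\}$. All four minimum cuts equal five. Each maximum flow below consists of the path $(p,q)$ and the listed paths for $n=1,2$.

| Flow | Paths |
|---|---|
| $s_1$ to $t_1$ | $(u_n,v_n)$, $(w_n,z_n)$ |
| $s_2$ to $t_2$ | $(v_n,w_n)$, $(u_n,z_n)$ |
| $s_2$ to $t_1$ | $(v_n)$, $(u_n,z_n)$ |
| $s_1$ to $t_2$ | $(w_n)$, $(u_n,z_n)$ |

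Let $\mathcal N$ be the union of $\mathcal N_0$ and a copy with the sessions exchanged, sharing only the terminals. Then every $C_{ij}$ equals ten.

A five-link $s_2$-$t_1$ cut of $\mathcal N_0$ contains neither $w_1$ nor $w_2$, and only one of $p,q$. So it misses the $s_1$-$t_1$ path $(w_1,q)$ or the $s_2$-$t_2$ path $(p,w_2)$. The copy excludes the other kind of GNS cut in the same way. Hence $\gamma>10$ in $\mathcal N$.

For any code, put $\ell=H(p|q,w_1)$ and $W=\{u_1,u_2,w_1,w_2,q\}$. Since $q$ is a function of $(p,w_1)$,

$$H(W)\le4+H(q|w_1)\le5-\ell.$$

Within $\mathcal N_0$, the set $W$ determines what $t_2$ reads, and together with $X_2$ it determines what $t_1$ reads. Define $\ell'$ and $W'$ in the copy likewise.

Then $(Y,W')$ determines $X_1$, and $(Y,X_1)$ determines $w_1$. Moreover, $(Y,W',X_1,p)$ determines everything $t_2$ reads. Thus

$$R_1+R_2\le H(Y)+H(W')+H(p|q,w_1)\le10-\ell'+\ell.$$

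Symmetrically, $R_1+R_2\le10-\ell+\ell'$. So the sum capacity is exactly ten, although $\gamma>10$.

## V. CONCLUSIONS AND DISCUSSIONS

For directed acyclic 2-pair networks with unit-capacity links, we extended the cut-based characterization from $(1,1)$ to $(1,3/2)$, and hence to the pentagon $\mathcal P$. In the rectangle $R_1\le1$, $R_2\le2$ the result is complete: the cut bounds are sufficient in every network exactly when $R_1+2R_2\le4$. For networks with four equal minimum cuts, we determined when time sharing is optimal, under an additional $\mathcal A$-set assumption when the common value is at least three.

Three questions remain open. First, Example 4.3 and its mirror image allow the side $R_1+R_2=5/2$ of $\mathcal P$ to be moved out as far as the point $(4/3,4/3)$. We do not know whether the cut bounds suffice there. Second, we do not know whether the constant $1/2$ in Theorem 4.5 is optimal for $h\ge2$. Third, we do not characterize solvability at $(1,2)$, where the cut bounds are insufficient.
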